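\documentclass[10pt,a4paper]{article}

\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{openquestion}{Open question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathrm{En}}
\newcommand{\bs}{b_{\mathrm{sym}}}
\newcommand{\bd}{b_{\mathrm{dy}}}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}

\title{Concentration of barycenters in Busemann spaces\\ and the infinitesimal nature of Enflo type}
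\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Banach space, the speed of the law of large numbers is governed by Rademacher type. In non-linear spaces, dimension-free rates for barycenters have mostly been obtained under Alexandrov curvature bounds, which rule out every non-Euclidean norm. We determine the rate in every complete separable metric space that is non-positively curved in the much weaker sense of Busemann or, more generally, has a convex midpoint map. For every sample size $n\geq 2$, the best minimax risk for estimating a mean is given, up to a universal factor, by the $n$-vector type constant of the infinitesimal norms of the space. We deduce Hoeffding and Bernstein inequalities, and a mean squared error of order $D\sigma^2/n$ in topological dimension $D$. The main step is a local-to-global theorem: in such a space, the Enflo type constant and the infinitesimal Rademacher type constant agree within a factor $4$. This extends to non-linear spaces the solution of Enflo's problem by Ivanisvili, van Handel and Volberg, with a different proof. We also treat non-identically distributed data and spaces that only have a Lipschitz barycenter map.
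\end{abstract}

\section{Introduction}

The distance that is relevant for non-linear data is often not Euclidean, even at small scales. Covariance matrices are compared in a relative operator norm, and tree-like objects are compared through $\ell^r$ norms of their edge lengths. For vectors, the effect of the norm on averaging has been understood since the work of Beck \cite{Beck}, Pisier \cite{Pisier73} and Hoffmann-J{\o}rgensen and Pisier \cite{HP}: sample means converge at a uniform rate exactly when the norm has non-trivial Rademacher type, and the type gives the rate. The purpose of this work is to prove the corresponding statement without a linear structure.

Our starting point is the approach of Brunel and Serres \cite{BS23} to Hoeffding's and Bernstein's inequalities in spaces of non-positive curvature in Alexandrov's sense (NPC spaces). It has two steps. First, the barycenter of $n$ points is a $(1/n)$-Lipschitz function of each of them, so its distance to the population barycenter concentrates around its expectation. Second, this expectation is at most $\sigma/\sqrt n$. They point out that the Lipschitz property is a matter of Busemann convexity alone. The second step, however, uses the strong convexity of the squared distance, and it is false in $\ell^1$. This leads to the question of what decides the second step when only the first one is available.

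Throughout, $(M,d)$ is a complete separable metric space. We call it \emph{convex} if it is equipped with a map $m:M^2\to M$ such that $m(x,y)=m(y,x)$, $m(x,x)=x$ and
\begin{equation}\label{eq:convex}
d(m(x,y),m(x',y'))\leq \tfrac12 d(x,x')+\tfrac12 d(y,y'),\quad \forall x,y,x',y'\in M.
\end{equation}
This is the Lipschitz property above for $n=2$, so it is the weakest assumption under which that approach can start. It forces $m(x,y)$ to be a midpoint of $x$ and $y$. The following spaces are convex:
\begin{itemize}
\item Banach spaces and their closed convex subsets;
\item NPC spaces and, more generally, Busemann spaces, i.e., geodesic spaces in which the distance between two constant speed geodesics is a convex function of time;
\item Spaces with a reversible conical geodesic bicombing, such as injective metric spaces \cite{Descombes,Basso};
\item Finite dimensional CAT(0) cube complexes with the piecewise $\ell^r$ metric, $1<r<\infty$ \cite{HHP};
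\item Positive definite matrices with the metric $\|\log(A^{-1/2}BA^{-1/2})\|$, for any Schatten norm (see Section \ref{sec:examples}).
\end{itemize}

Let $\mathcal P^1(M)$ be the set of Borel probability measures on $M$ with a first moment, equipped with the Wasserstein distance $W_1$. Following Doss \cite{Doss}, we call \emph{mean} any map $\beta:\mathcal P^1(M)\to M$ that satisfies Jensen's inequality for distance functions:
\begin{equation}\label{eq:doss}
d(\beta(\mu),z)\leq \int_M d(x,z)\diff\mu(x),\quad \forall z\in M.
\end{equation}
The expectation in a Banach space and the Fr\'echet barycenter in an NPC space \cite{Sturm} are means. In a Busemann space, the Fr\'echet barycenter need not be one (Remark \ref{rem:frechet}), so we work with two other constructions. The \emph{symmetric barycenter} of $n$ points is due to Es-Sahib and Heinich \cite{EH} and was developed in \cite{Navas,Descombes,Basso}. For matrices, it is the geometric mean of Ando, Li and Mathias \cite{ALM}. The \emph{dyadic barycenter} of $n=2^k$ points is obtained by pairing the points, replacing each pair with its midpoint, and repeating. It costs $n-1$ midpoints and can be computed online. In a Banach space, both are the usual average.

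Non-asymptotic bounds for barycenters go back to Sturm \cite{Sturm}, who bounded the mean squared error of inductive barycenters by $\sigma^2/n$ in NPC spaces. For empirical Fr\'echet barycenters, this was obtained in \cite{LPRS} under an additional lower curvature bound, in \cite{Escande,BS25} up to a constant factor, and recently with the optimal constant in \cite{BBS}. Tail bounds are proved in \cite{Funano,BS23,BS25}, and non-identically distributed or dependent data are treated in \cite{Schotz,RS}. These results rely on Alexandrov curvature bounds, or on quadruple and variance inequalities modelled on them, while those of \cite{ALP} require entropy bounds. In Busemann spaces, a law of large numbers \cite{EH} and an ergodic theorem \cite{Navas} are known. To our knowledge, the only general rate available there comes from bounding the error by the $W_1$ distance between the empirical measure and the population. In dimension $D\geq3$, that distance is typically of order $n^{-1/D}$.

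We identify the correct rate. By a theorem of Kirchheim \cite{Kirchheim}, a Lipschitz map from $\R^k$ to $M$ induces a seminorm on $\R^k$ at almost every point. For $1\leq p\leq 2$, let $\tau_{p,n}(M)$ be the supremum of the Rademacher type $p$ constants of these seminorms, computed with $n$ vectors. Let $R_{p,n}(\beta)$ be the minimax $L^p$ risk for estimating $\beta(\mu)$ from $n$ samples, relative to the $L^p$ spread of $\mu$. We prove that in every convex space and for every $n\geq2$,
\begin{equation}\label{eq:main}
\frac14\,\frac{\tau_{p,n}(M)}{n^{1-1/p}}\ \leq\ \inf_{\beta \text{ mean}}R_{p,n}(\beta)\ \leq\ 8\,\frac{\tau_{p,n}(M)}{n^{1-1/p}},
\end{equation}
and that the symmetric barycenter achieves the upper bound (Theorems \ref{thm:upper} and \ref{thm:lower}). Thus, the rate only depends on the infinitesimal norms of $M$, whatever its branching or its volume growth.

The upper bound rests on a geometric result (Theorem \ref{thm:enflo}). Enflo type is a metric analogue of Rademacher type, which compares the diagonals and the edges of arbitrary discrete cubes in $M$. Enflo \cite{Enflo} asked whether the two notions coincide in Banach spaces. After partial results in \cite{BMW,Pisier86,MN07}, this was proved by Ivanisvili, van Handel and Volberg \cite{IvHV}. We show that in every convex space, the Enflo type constant lies between $\tau_{p,n}(M)$ and $4\tau_{p,n}(M)$. The argument of \cite{IvHV} averages over the whole cube inside one fixed norm, whereas here the norm changes from point to point, so a different proof is needed.

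Section \ref{sec:type} introduces the two notions of type and compares them. Section \ref{sec:main} contains the proof of \eqref{eq:main}, the Hoeffding and Bernstein inequalities, and examples. Section \ref{sec:noniid} deals with barycenters of empirical measures of non-identically distributed data. Section \ref{sec:beyond} discusses how far convexity can be relaxed.

We equip $M^n$ with the metric $d_1(x,y)=\sum_i d(x_i,y_i)$. For a real random variable $Y$, we write $\|Y\|_p=\E[|Y|^p]^{1/p}$, and $p$ always lies in $[1,2]$. For a random point $X$ with law $\mu$, we set $\sigma_p(X)=\sigma_p(\mu)=\inf_{z\in M}\|d(X,z)\|_p$, so that $\sigma^2=\sigma_2(\mu)^2$ is the usual variance. Finally, $\eps$ denotes a uniform random element of $\{-1,1\}^n$.

\section{Type in metric spaces}\label{sec:type}

\subsection{Infinitesimal type}

For a seminorm $N$ on a vector space, let $\tau_{p,n}(N)$ be the smallest $\tau\geq0$ such that
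$$\Big\|N\Big(\sum_{j=1}^n\eps_jv_j\Big)\Big\|_p\leq\tau\Big(\sum_{j=1}^nN(v_j)^p\Big)^{1/p}$$
for all vectors $v_1,\ldots,v_n$. One always has $\tau_{p,n}(N)\leq n^{1-1/p}$. Seminorms arise in any metric space through the following form of Rademacher's theorem.

\begin{lemma}[Kirchheim \cite{Kirchheim}]\label{lem:kirchheim}
Let $G:\R^k\to M$ be Lipschitz. For almost every $\theta\in\R^k$, there is a seminorm $N_\theta$ on $\R^k$, called the metric differential of $G$ at $\theta$, such that
\begin{equation}\label{eq:md}
d(G(\theta+v),G(\theta+w))=N_\theta(v-w)+o(|v|+|w|),\quad\text{as } v,w\to0.
\end{equation}
\end{lemma}

\begin{definition}
We denote by $\tau_{p,n}(M)$ the smallest $\tau\geq0$ such that, for all $k\geq1$ and all Lipschitz maps $G:\R^k\to M$, one has $\tau_{p,n}(N_\theta)\leq\tau$ for almost every $\theta$. We say that $M$ has \emph{infinitesimal type $p$} if $\tau_p(M):=\sup_n\tau_{p,n}(M)$ is finite.
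\end{definition}

These constants are usually easy to compute. The first part of the next lemma uses a link between dimension and metric differentials that is familiar from the work of Kleiner \cite{Kleiner}.

\begin{lemma}\label{lem:compute}
\begin{enumerate}[(i)]
\item If $M$ has topological dimension at most $D$, then $\tau_2(M)\leq\sqrt D$.
\item Assume that $M$ is a countable union of closed sets, each isometric to a subset of a given finite dimensional normed space $V$. Then $\tau_{p,n}(M)\leq\tau_{p,n}(\|\cdot\|_V)$, with equality if one of these subsets of $V$ has non-empty interior.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that a metric differential $N_\theta$ is a norm on a subspace of dimension $D+1$, and let $Q$ be a $(D+1)$-dimensional cube in this subspace. By \eqref{eq:md}, for small $r>0$, the continuous map $v\in Q\mapsto G(\theta+rv)$ sends opposite faces of $Q$ to disjoint compact sets. Since $M$ has dimension at most $D$, these $D+1$ pairs can be separated by closed sets with empty common intersection \cite[Chapter III]{HW}. Their preimages separate the opposite faces of $Q$ and have empty common intersection, which is impossible \cite[Chapter IV]{HW}. Hence the kernel of $N_\theta$ has codimension at most $D$. By John's theorem, $N_\theta$ is within a factor $\sqrt D$ of a Euclidean seminorm, whose type $2$ constant is at most $1$.

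(ii) Let $C$ be one of the closed sets. The restriction of $G$ to $G^{-1}(C)$, seen as a map into $V$, has a Lipschitz extension $\tilde G:\R^k\to V$. Almost every $\theta\in G^{-1}(C)$ is a density point of this set at which $\tilde G$ is differentiable and \eqref{eq:md} holds. At such a point, $N_\theta(v)=\|D\tilde G(\theta)v\|_V$ for all $v$, which gives the inequality. For the equality, take for $G$ the radial retraction of $V$ onto a ball contained in $C$.
\end{proof}

\subsection{From infinitesimal type to Enflo type}

For $S\subseteq\{1,\ldots,n\}$, let $\eps^S$ be obtained from $\eps$ by changing the signs of the coordinates in $S$. For $f:\{-1,1\}^n\to M$, set
$$\partial_jf(\eps)=d\big(f(\eps),f(\eps^{\{j\}})\big),\qquad \mathcal D_p(f)=\Big(\sum_{j=1}^n\E[\partial_jf(\eps)^p]\Big)^{1/p}.$$

\begin{definition}
We denote by $\En_{p,n}(M)$ the smallest constant such that, for all $f:\{-1,1\}^n\to M$,
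$$\|d(f(\eps),f(-\eps))\|_p\leq\En_{p,n}(M)\,\mathcal D_p(f).$$
The space $M$ has \emph{Enflo type $p$} if $\En_p(M):=\sup_n\En_{p,n}(M)$ is finite.
\end{definition}

The sequence $\En_{p,n}(M)$ is non-decreasing in $n$, and $\En_{p,n}(M)\leq n^{1-1/p}$ by the triangle inequality and H\"older's inequality.

For $\Gamma\geq1$, a \emph{$\Gamma$-Lipschitz barycenter map} is a map $\beta:\mathcal P^1(M)\to M$ such that $\beta(\delta_x)=x$ and $d(\beta(\mu),\beta(\nu))\leq\Gamma W_1(\mu,\nu)$ for all $x,\mu,\nu$ (see \cite{Sturm,MN13}). When $\Gamma=1$, it is called \emph{contracting}, and it is then a mean. Every convex space has a contracting barycenter map, as we recall in Proposition \ref{prop:sym} below. We can now state our first main result.

\begin{theorem}\label{thm:enflo}
Assume that $M$ has a $\Gamma$-Lipschitz barycenter map. Then, for all $p\in[1,2]$ and $n\geq1$,
$$\tau_{p,n}(M)\leq\En_{p,n}(M)\leq4\Gamma^p\,\tau_{p,n}(M).$$
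\end{theorem}

The proof extends $f$ to the solid cube and joins a random point to its antipode by a path whose direction is independent of its position. This idea comes from the Maurey--Pisier proof of Gaussian concentration \cite{Pisier86}, and we use it on a torus, as Mendel and Naor do for scaled Enflo type \cite{MN07}. The difficulty is that the random point cannot be a vertex. We arrange for it to have only a small fraction of non-extreme coordinates. Rounding it to a vertex then costs a fraction of the constant that we are trying to bound, and this term can be absorbed. We have not seen this last step elsewhere.

\begin{proof}
For the first inequality, let $G$ have metric differential $N_\theta$ at $\theta$, apply the definition of $\En_{p,n}(M)$ to $f(\eps)=G(\theta+r\sum_j\eps_jv_j)$, divide by $2r$ and let $r\to0$.

For the second one, write $K=\En_{p,n}(M)$ and $\tau=\tau_{p,n}(M)$, and recall that $K$ is finite. Let $\beta$ be the barycenter map. Fix $f:\{-1,1\}^n\to M$ and a number $\eta\in(0,1]$, to be chosen at the end.

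\medskip
\emph{Step 1: Extension.} For $x\in[-1,1]^n$, let $P_x$ be the product measure on $\{-1,1\}^n$ with expectation $x$. Set $F(x)=\beta(f_\#P_x)$ and $g_j(x)=\int\partial_jf\diff P_x$. Note that $g_j(x)$ does not depend on $x_j$. The Lipschitz property of $\beta$ gives
\begin{equation}\label{eq:F1}
d(F(x),z)\leq\Gamma\int d(f(\omega),z)\diff P_x(\omega),\quad\forall z\in M.
\end{equation}
If $x$ and $y$ differ only in their $j$-th coordinate, then $P_x$ and $P_y$ can be coupled so that all the other signs agree and, independently of them, the $j$-th signs differ with probability $|x_j-y_j|/2$. Hence,
\begin{equation}\label{eq:F2}
d(F(x),F(y))\leq\frac\Gamma2\,|x_j-y_j|\,g_j(x).
\end{equation}
In particular, $F$ is Lipschitz.

\medskip
\emph{Step 2: A path to the antipode.} Define a $2$-periodic Lipschitz function $\phi:\R\to[-1,1]$ by
$$\phi(t)=\max\big(-1,\min(1,2t/\eta)\big)\ \text{ for } |t|\leq\tfrac12,\qquad\phi(t+1)=-\phi(t)\ \text{ for } t\in\R.$$
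Let $\Theta$ be uniform on $[0,2)^n$ and $Z=(\phi(\Theta_1),\ldots,\phi(\Theta_n))$. The coordinates of $Z$ are independent and symmetric. Each of them is uniform on $[-1,1]$ with probability $\eta$, in which case $|\phi'(\Theta_j)|=2/\eta$. Otherwise, it equals $\pm1$ and $\phi'(\Theta_j)=0$.

The map $G(\theta)=F(\phi(\theta_1),\ldots,\phi(\theta_n))$ is Lipschitz and periodic on $\R^n$. Let $N_\theta$ be its metric differential and $e_1,\ldots,e_n$ the canonical basis. By \eqref{eq:F2}, $N_\Theta(e_j)\leq\frac\Gamma2|\phi'(\Theta_j)|g_j(Z)$ almost surely, and the two random factors are independent. Since the average of $P_Z$ is the uniform measure, Jensen's inequality gives $\E[g_j(Z)^p]\leq\E[\partial_jf(\eps)^p]$. Therefore,
\begin{equation}\label{eq:partial}
\sum_{j=1}^n\E[N_\Theta(e_j)^p]\leq\Gamma^p\eta^{1-p}\,\mathcal D_p(f)^p.
\end{equation}
Let $s$ be uniform on $\{-1,1\}^n$ and independent of $\Theta$. The Lipschitz curve $t\in[0,1]\mapsto G(\Theta+ts)$ joins $F(Z)$ to $F(-Z)$. By Lemma \ref{lem:kirchheim} and Fubini's theorem, almost surely, its metric speed is $N_{\Theta+ts}(s)$ for almost every $t$. For each $t$, the point $\Theta+ts$, taken modulo $2$, is uniform and independent of $s$. Thus,
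$$\E\big[d(F(Z),F(-Z))^p\big]\leq\int_0^1\E[N_{\Theta+ts}(s)^p]\diff t=\E[N_\Theta(s)^p]\leq\tau^p\sum_{j=1}^n\E[N_\Theta(e_j)^p],$$
where the last inequality is the definition of $\tau$, applied conditionally on $\Theta$. With \eqref{eq:partial}, we get
\begin{equation}\label{eq:step2}
\|d(F(Z),F(-Z))\|_p\leq\Gamma\tau\,\eta^{1/p-1}\,\mathcal D_p(f).
\end{equation}

\medskip
\emph{Step 3: Rounding.} Take for $\eps$ the vector of signs of $Z$, which is uniform and independent of $(|Z_1|,\ldots,|Z_n|)$. Given $Z$, let $S$ be a random set that contains each $j$ independently with probability $(1-|Z_j|)/2$. Then $S$ is independent of $\eps$, $P(j\in S)=\eta/4$, and the conditional law of $\eps^S$ given $Z$ is $P_Z$. By \eqref{eq:F1} with $z=f(\eps)$ and Jensen's inequality,
$$\E\big[d(F(Z),f(\eps))^p\big]\leq\Gamma^p\,\E\big[d(f(\eps^S),f(\eps))^p\big].$$
Condition on $S$ and on the signs $\eps_j$, $j\notin S$. Then $\eps$ is a uniform vertex of a subcube of dimension $|S|\leq n$, and $\eps^S$ is the opposite vertex of that subcube. So the definition of $K$ applies, and yields
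$$\E\big[d(f(\eps^S),f(\eps))^p\big]\leq K^p\,\E\Big[\sum_{j\in S}\partial_jf(\eps)^p\Big]=K^p\,\frac\eta4\,\mathcal D_p(f)^p.$$
Hence,
\begin{equation}\label{eq:step3}
\|d(F(Z),f(\eps))\|_p\leq\Gamma K(\eta/4)^{1/p}\,\mathcal D_p(f).
\end{equation}
Since $-Z$ has the same law as $Z$, the same bound holds for $d(F(-Z),f(-\eps))$.

\medskip
\emph{Step 4: Absorption.} We go from $f(\eps)$ to $f(-\eps)$ through $F(Z)$ and $F(-Z)$. As $f$ is arbitrary, \eqref{eq:step2} and \eqref{eq:step3} imply
$$K\leq2\Gamma(\eta/4)^{1/p}K+\Gamma\tau\,\eta^{1/p-1}.$$
Choose $\eta=4^{1-p}\Gamma^{-p}\leq1$, so that the first term on the right is $K/2$. Then $K\leq2\cdot4^{(p-1)^2/p}\,\Gamma^p\tau$, and we conclude because $(p-1)^2/p\leq1/2$ on $[1,2]$.
\end{proof}

\begin{remark}
If $M$ is a Banach space and $\beta$ is the expectation, the map $G$ above is piecewise polynomial, so $N_\theta(v)=\|DG(\theta)v\|$ and one can take for $\tau$ the usual Rademacher type constant. This recovers the theorem of \cite{IvHV}, with the constant $4$ instead of $\pi/\sqrt2$.
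\end{remark}

We will use Theorem \ref{thm:enflo} through the following inequality of Efron--Stein type.

\begin{corollary}\label{cor:ES}
Assume that $M$ has a $\Gamma$-Lipschitz barycenter map. Let $H:M^n\to M$ satisfy $d(H(x),H(y))\leq\sum_jc_jd(x_j,y_j)$ for all $x,y\in M^n$, where $c_1,\ldots,c_n\geq0$. Let $X=(X_1,\ldots,X_n)$ have independent coordinates with $p$ moments, and let $X'$ be an independent copy of $X$. Then,
$$\|d(H(X),H(X'))\|_p\leq8\Gamma^p\,\tau_{p,n}(M)\Big(\sum_{j=1}^nc_j^p\,\sigma_p(X_j)^p\Big)^{1/p}.$$
\end{corollary}

\begin{proof}
For $\omega\in\{-1,1\}^n$, let $X^\omega_j=X_j$ if $\omega_j=1$ and $X^\omega_j=X'_j$ otherwise. The random function $f(\omega)=H(X^\omega)$ satisfies $\partial_jf\leq c_jd(X_j,X_j')$, and for each $\omega$, the pair $(X^\omega,X^{-\omega})$ has the law of $(X,X')$. Apply Theorem \ref{thm:enflo} conditionally on $(X,X')$, integrate the $p$-th powers, and use $\|d(X_j,X_j')\|_p\leq2\sigma_p(X_j)$.
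\end{proof}

\section{Concentration of barycenters in convex spaces}\label{sec:main}

In this section and the next one, $M$ is convex.

\subsection{Symmetric and dyadic barycenters}

Corollary \ref{cor:ES} controls the fluctuations of a Lipschitz statistic, but says nothing about its bias. The next lemma gives a condition under which the bias is controlled by the fluctuations.

\begin{lemma}\label{lem:limit}
Let $(T_n)$ be random points with one moment, indexed by an infinite set of positive integers, and let $T_n'$ be an independent copy of $T_n$. Assume that
\begin{enumerate}[(a)]
\item for all $z\in M$, $\E[d(T_n,z)]$ is non-increasing in $n$;
\item $\E[d(T_n,T_n')]\to0$.
\end{enumerate}
Then there is a point $b\in M$ such that $\E[d(T_n,b)]\to0$. Moreover, $\|d(T_n,b)\|_p\leq\|d(T_n,T_n')\|_p$ for all $n$ and $p$.
\end{lemma}

\begin{proof}
Let $a_n=\E[d(T_n,T_n')]$. By Fubini's theorem, there is $z_n\in M$ with $\E[d(T_n,z_n)]\leq a_n$. For $l\geq n$, (a) gives $d(z_l,z_n)\leq\E[d(T_l,z_l)]+\E[d(T_l,z_n)]\leq a_l+a_n$. So $(z_n)$ converges to a point $b$, and $\E[d(T_n,b)]\to0$. By (a) again, $d(b,z)=\lim_l\E[d(T_l,z)]\leq\E[d(T_n,z)]$ for all $z$ and $n$. Take $z=T_n'$ and apply Jensen's inequality.
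\end{proof}

The following construction is due to \cite{EH}, and to \cite{Navas,Descombes,Basso} in this generality. We include a short proof.

\begin{proposition}\label{prop:sym}
There are permutation invariant, $(1/n)$-Lipschitz maps $B_n:(M^n,d_1)\to M$, $n\geq1$, such that $B_2=m$, $B_n(z,\ldots,z)=z$ and, for $n\geq2$,
\begin{equation}\label{eq:recursion}
B_n(x)=B_n\big(B_{n-1}(x_{-1}),\ldots,B_{n-1}(x_{-n})\big),
\end{equation}
where $x_{-i}$ is $x$ with its $i$-th entry removed. If $X_1,X_2,\ldots$ are i.i.d. with law $\mu\in\mathcal P^1(M)$, then $B_n(X_1,\ldots,X_n)$ converges in $L^1$ to a point $\bs(\mu)$, and $\bs$ is a contracting barycenter map.
\end{proposition}

\begin{proof}
Let $n\geq3$ and suppose that $B_{n-1}$ is constructed. Define $\Phi:M^n\to M^n$ by $\Phi(x)_i=B_{n-1}(x_{-i})$. This map commutes with permutations, fixes constant tuples and is $1$-Lipschitz for $d_1$. Moreover, $d(\Phi(x)_i,\Phi(x)_j)\leq d(x_i,x_j)/(n-1)$ and $d(\Phi(x)_i,x_i)\leq\max_jd(x_j,x_i)$. So the iterates $\Phi^k(x)$ converge to a constant tuple, whose entry we call $B_n(x)$. The stated properties of $B_n$ follow.

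Let $T_n=B_n(X_1,\ldots,X_n)$. By \eqref{eq:recursion}, $d(B_n(x),z)\leq\frac1n\sum_id(B_{n-1}(x_{-i}),z)$, which gives condition (a) of Lemma \ref{lem:limit}. By permutation invariance, $d(T_n,T_n')$ is at most the $W_1$ distance between the empirical measures of two independent samples. The expectation of that distance tends to $0$, which gives (b). Finally, if $(X_i,Y_i)$ are i.i.d. copies of a coupling of $\mu$ and $\nu$, then $\E[d(B_n(X),B_n(Y))]\leq\E[d(X_1,Y_1)]$. Letting $n\to\infty$ shows that $\bs$ is contracting.
\end{proof}

In particular, Theorem \ref{thm:enflo} and Corollary \ref{cor:ES} hold in convex spaces with $\Gamma=1$. This yields a non-linear version of Pisier's characterization of non-trivial type. For general metric spaces, Bourgain, Milman and Wolfson \cite{BMW} characterized (iv) below through a weaker notion of type than Enflo's.

\begin{proposition}\label{prop:dichotomy}
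The following are equivalent.
\begin{enumerate}[(i)]
\item $\tau_{2,n}(M)<\sqrt n$ for some $n$.
\item $M$ has infinitesimal type $p$ for some $p>1$.
\item $M$ has Enflo type $p$ for some $p>1$.
\item The Hamming cubes $(\{-1,1\}^n,\ell^1)$, $n\geq1$, do not embed in $M$ with uniformly bounded bi-Lipschitz distortion.
\end{enumerate}
If they hold, we say that $M$ has \emph{non-trivial type}. In that case, $\tau_{2,n}(M)/\sqrt n=O(n^{-\alpha})$ for some $\alpha>0$.
\end{proposition}

\begin{proof}
Assume (i), and let $V$ be the $\ell^2$ sum of all the normed spaces $(\R^k,N)$ with $\tau_{2,n}(N)\leq\tau_{2,n}(M)$. Then $\tau_{2,n}(\|\cdot\|_V)<\sqrt n$. By Pisier's theorem \cite{Pisier73}, a Banach space with this property has Rademacher type $p$ for some $p>1$. This gives (ii). Theorem \ref{thm:enflo} shows that (ii) implies (iii). Under (iii), any embedding of the $n$-th cube has distortion at least $n^{1-1/p}/\En_p(M)$, which gives (iv).

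Now suppose that (i) fails, and fix $n$. There is a sequence of seminorms $N^{(l)}$ on $\R^n$, each the composition of a metric differential with a linear map, such that $\sum_jN^{(l)}(e_j)^2=n$ and $\E[N^{(l)}(\eps)^2]\to n^2$. Any limit point $N$ satisfies $N(e_j)=1$ for all $j$ and $N(\omega)=n$ for all $\omega\in\{-1,1\}^n$. If $a\in[-1,1]^n$ has signs $\omega$, then $N(a)\geq N(\omega)-N(\omega-a)\geq\sum_j|a_j|$. So $N$ is the $\ell^1$ norm and, by \eqref{eq:md}, the $n$-th cube embeds in $M$ with distortion arbitrarily close to $1$. Hence (iv) fails.

The last claim follows from (ii) and Kahane's inequality, which give $\tau_{2,n}(M)\leq c\,\tau_p(M)n^{1/p-1/2}$ for a universal constant $c$.
\end{proof}

For $n$ a power of $2$, the dyadic barycenter $A_n:M^n\to M$ is defined by $A_1(x)=x$ and
$$A_{2n}(x_1,\ldots,x_{2n})=m\big(A_n(x_1,\ldots,x_n),A_n(x_{n+1},\ldots,x_{2n})\big).$$
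It is $(1/n)$-Lipschitz by \eqref{eq:convex}. Let $\Psi\mu$ be the law of $m(X_1,X_2)$, where $X_1,X_2$ are independent with law $\mu$. Then the dyadic barycenter of $2^k$ independent samples from $\mu$ has law $\Psi^k\mu$.

\begin{proposition}\label{prop:dyadic}
Assume that $M$ has non-trivial type. If $X_1,X_2,\ldots$ are i.i.d. with law $\mu\in\mathcal P^1(M)$, then $A_n(X_1,\ldots,X_n)$ converges in $L^1$ to a point $\bd(\mu)$. Moreover, $\bd$ is the unique contracting barycenter map such that $\bd(\Psi\mu)=\bd(\mu)$ for all $\mu$.
\end{proposition}

In other words, $\bd$ is the only contracting barycenter for which the midpoint of two samples is an unbiased estimator.

\begin{proof}
Condition (a) of Lemma \ref{lem:limit} follows from \eqref{eq:convex} with $x'=y'=z$. Let $a_n(\mu)$ be the expectation in condition (b). If $\nu$ is finitely supported, then $a_n(\nu)\leq8\tau_{2,n}(M)\sigma_2(\nu)/\sqrt n\to0$, by Corollary \ref{cor:ES} and Proposition \ref{prop:dichotomy}. Such measures are dense in $\mathcal P^1(M)$ and $a_n(\mu)\leq a_n(\nu)+2W_1(\mu,\nu)$, so (b) holds. The map $\bd$ is contracting for the same reason as $\bs$. Since $\Psi^k\mu\to\delta_{\bd(\mu)}$ in $W_1$, it is invariant under $\Psi$. Any other contracting invariant barycenter map $\beta$ satisfies $\beta(\mu)=\lim_k\beta(\Psi^k\mu)=\bd(\mu)$.
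\end{proof}

\subsection{Error bounds in expectation and with high probability}

Let $X_1,\ldots,X_n$ be i.i.d. with law $\mu\in\mathcal P^1(M)$. In the next statements, $(T_n,b^*)$ is one of the following two pairs:
\begin{itemize}
\item $T_n=B_n(X_1,\ldots,X_n)$ and $b^*=\bs(\mu)$;
\item $T_n=A_n(X_1,\ldots,X_n)$ and $b^*=\bd(\mu)$, provided that $n$ is a power of $2$ and $M$ has non-trivial type.
\end{itemize}

\begin{theorem}\label{thm:upper}
Let $M$ be convex and let $\mu$ have $p$ moments, where $p\in[1,2]$. Then,
$$\|d(T_n,b^*)\|_p\leq\frac{8\,\tau_{p,n}(M)\,\sigma_p(\mu)}{n^{1-1/p}}.$$
\end{theorem}

\begin{proof}
In both cases, $b^*$ is the point given by Lemma \ref{lem:limit}, so $\|d(T_n,b^*)\|_p\leq\|d(T_n,T_n')\|_p$. Apply Corollary \ref{cor:ES} with $\Gamma=1$ and $c_j=1/n$.
\end{proof}

This supplies the second step of the method of \cite{BS23}, and the first step now gives tail bounds. As in that work, $\mu$ is called $K^2$-sub-Gaussian if $\E[e^{\lambda(h(X_1)-\E h(X_1))}]\leq e^{\lambda^2K^2/2}$ for all $\lambda\geq0$ and all $1$-Lipschitz functions $h:M\to\R$. By Hoeffding's lemma, this holds with $K=C$ if $\mu$ is supported in a ball of radius $C$.

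\begin{corollary}\label{cor:tails}
Let $M$ be convex, $\sigma=\sigma_2(\mu)$ and $\delta\in(0,1)$. If $\mu$ is $K^2$-sub-Gaussian, then with probability at least $1-\delta$,
$$d(T_n,b^*)\leq\frac{8\,\tau_{2,n}(M)\,\sigma}{\sqrt n}+K\sqrt{\frac{2\log(1/\delta)}n}.$$
If $\mu$ is supported in a ball of radius $C$, then with probability at least $1-\delta$,
$$d(T_n,b^*)\leq\frac{8\,\tau_{2,n}(M)\,\sigma}{\sqrt n}+\sigma\sqrt{\frac{2\log(1/\delta)}n}+\frac{2C\log(1/\delta)}{3n}.$$
\end{corollary}

\begin{proof}
The variable $Y=d(T_n,b^*)$ is a $(1/n)$-Lipschitz function of the sample, and $\E[Y]$ is bounded by Theorem \ref{thm:upper}. The $i$-th increment of its Doob martingale has the form $\frac1n(h(X_i)-\int h\diff\mu)$, where $h$ is $1$-Lipschitz and depends on $X_1,\ldots,X_{i-1}$. In the first case, it follows that $\log\E[e^{\lambda(Y-\E Y)}]\leq\lambda^2K^2/(2n)$. In the second case, the increments are bounded by $2C/n$. Their conditional variances are at most $\sigma^2/n^2$, because the variance of $h$ under $\mu$ is at most $\int(h-h(z))^2\diff\mu$ for every $z$. Hence $\log\E[e^{\lambda(Y-\E Y)}]\leq\frac{\lambda^2\sigma^2}{2n(1-c\lambda)}$ for $0\leq\lambda<1/c$, where $c=2C/(3n)$. Both claims follow from Chernoff's bound \cite[Chapter 2]{BLM}.
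\end{proof}

The geometry of $M$ only enters the term that does not depend on $\delta$. We also get an algorithmic guarantee when $\tau_2(M)$ is finite. If $\mu$ is uniform on a finite set of diameter $\Delta$, then $\bd(\mu)$ can be computed within distance $t$, with probability at least $1-\delta$, from $O\big(\Delta^2t^{-2}(\tau_2(M)^2+\log(1/\delta))\big)$ midpoints, whatever the number of points.

\subsection{A matching lower bound}

For a mean $\beta$, let $R_{p,n}(\beta)$ be the infimum of the numbers $R$ for which some estimator $\hat b:M^n\to M$ satisfies
\begin{equation}\label{eq:risk}
\|d(\hat b(X_1,\ldots,X_n),\beta(\mu))\|_p\leq R\,\sigma_p(\mu)
\end{equation}
for all $\mu$ with $p$ moments, where $X_1,\ldots,X_n$ are i.i.d. with law $\mu$. We show that Theorem \ref{thm:upper} cannot be improved by more than a constant factor, even if one changes both the estimator and the notion of mean.

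\begin{theorem}\label{thm:lower}
For every mean $\beta$ on $M$, all $p\in[1,2]$ and all $n\geq2$,
$$R_{p,n}(\beta)\geq\frac{\tau_{p,n}(M)}{4\,n^{1-1/p}}.$$
\end{theorem}

No regularity is assumed on $\beta$. What replaces it is the next lemma, which says that at small scales, \eqref{eq:doss} forces means to be at least as far apart as linear averages.

\begin{lemma}\label{lem:spread}
Let $G:\R^k\to M$ have metric differential $N$ at $0$, and let $V,V'$ be random vectors in $\R^k$ taking finitely many values. For $r>0$, let $y_r,y_r'\in M$ satisfy $d(y_r,z)\leq\E[d(G(rV),z)]$ and $d(y_r',z)\leq\E[d(G(rV'),z)]$ for all $z\in M$. Then,
$$\liminf_{r\to0}\frac{d(y_r,y_r')}r\geq N(\E V-\E V').$$
\end{lemma}

\begin{proof}
Denote the left hand side by $L$ and set $w=\E V-\E V'$. Let $u$ be a point at which the convex function $N$ is differentiable, let $t>0$ and set $z^\pm=G(\pm rtu)$. By the triangle inequality, $d(y_r,y_r')\geq d(z^+,z^-)-d(y_r,z^+)-d(y_r',z^-)$. The assumption and \eqref{eq:md} then give
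$$L\geq2tN(u)-\E[N(tu-V)]-\E[N(tu+V')].$$
For each fixed vector $a$, $N(tu+a)=tN(u)+\langle\nabla N(u),a\rangle+o(1)$ as $t\to\infty$. Thus $L\geq\langle\nabla N(u),w\rangle$. Since $\langle\nabla N(u),u\rangle=N(u)$ and $|\langle\nabla N(u),a\rangle|\leq N(a)$ for all $a$, we obtain $L\geq N(u)-N(w-u)$. Points of differentiability are dense, so we can let $u\to w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\hat b$ satisfy \eqref{eq:risk}. Let $N$ be a metric differential of a Lipschitz map $G:\R^k\to M$, at a point that we may take to be $0$, and let $v_1,\ldots,v_n\in\R^k$. For $r>0$ and $\omega\in\{-1,1\}^n$, set
$$\mu_\omega=\frac1n\sum_{j=1}^n\delta_{G(r\omega_jv_j)}.$$
Taking $z=G(0)$ in the definition of $\sigma_p$ shows that $\sigma_p(\mu_\omega)\leq r\rho+o(r)$ as $r\to0$, where $\rho^p=\frac1n\sum_jN(v_j)^p$.

Let $I_1,\ldots,I_n$ be i.i.d. uniform indices in $\{1,\ldots,n\}$, independent of $\eps$, and let $J$ be the set of indices that are not drawn. Given $\eps$, the points $X_i=G(r\eps_{I_i}v_{I_i})$ are i.i.d. with law $\mu_\eps$. Replacing $\eps$ with $\eps^J$ changes neither these points nor the joint law of the signs and the indices. Therefore,
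$$\|d(\beta(\mu_\eps),\beta(\mu_{\eps^J}))\|_p\leq2\,\|d(\hat b(X_1,\ldots,X_n),\beta(\mu_\eps))\|_p\leq2R\,(r\rho+o(r)).$$
Divide by $2r$, let $r\to0$ and apply Lemma \ref{lem:spread} to each of the finitely many values of $(\eps,J)$. This gives
$$\frac1n\Big\|N\Big(\sum_{j\in J}\eps_jv_j\Big)\Big\|_p\leq R\rho.$$
Each $j$ belongs to $J$ with probability $(1-1/n)^n\geq1/4$. By Jensen's inequality, conditionally on $\eps$, the left hand side is at least $\frac1{4n}\|N(\sum_j\eps_jv_j)\|_p$. Hence $\tau_{p,n}(N)\leq4Rn^{1-1/p}$, which is the claim.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} prove \eqref{eq:main}. Together with Theorem \ref{thm:enflo}, they give the following characterization.

\begin{corollary}\label{cor:equiv}
Let $M$ be convex and $p\in(1,2]$. The following are equivalent.
\begin{enumerate}[(i)]
\item $M$ has infinitesimal type $p$.
\item $M$ has Enflo type $p$.
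\item There is a constant $c$ such that $\|d(B_n(X_1,\ldots,X_n),\bs(\mu))\|_p\leq c\,\sigma_p(\mu)\,n^{1/p-1}$ for all $n$ and all $\mu$ with $p$ moments.
\item Some mean $\beta$ satisfies $R_{p,n}(\beta)=O(n^{1/p-1})$.
\end{enumerate}
\end{corollary}

Proposition \ref{prop:dichotomy} also yields a dichotomy in the spirit of Beck's theorem \cite{Beck}. If Hamming cubes embed in $M$ with bounded distortion, then $R_{2,n}(\beta)\geq1/4$ for every mean $\beta$ and every $n\geq2$. Otherwise, $R_{2,n}(\bs)$ decays polynomially in $n$.

\begin{remark}\label{rem:frechet}
In a finite dimensional normed space, a point $y$ with $\|y-z\|\leq\frac1n\sum_i\|x_i-z\|$ for all $z$ must be the average of $x_1,\ldots,x_n$. This is Lemma \ref{lem:spread} with $G$ the identity, $V'=y$ and $y_r=y_r'=ry$. Now consider the points $(1,1)$, $(-1,0)$, $(0,-1)$ in the plane with the $\ell^4$ norm, which is a Busemann space. Their average is $0$, but the gradients of $\frac12\|\cdot\|^2$ at these points add up to $(2^{-1/2}-1)(1,1)\neq0$, so their Fr\'echet barycenter is not $0$. Hence the Fr\'echet barycenter is not a mean there, and it is not $(1/3)$-Lipschitz on triples. The remark on Busemann spaces in \cite[Section 3.1]{BS23} is thus valid for inductive barycenters, but not for Fr\'echet barycenters.

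In NPC spaces, our results do not replace the known ones, because $\bs$ and $\bd$ can differ from the Fr\'echet barycenter. For instance, put masses $\frac12,\frac14,\frac14$ on the ends $z_1,z_2,z_3$ of a tripod with unit legs. The Fr\'echet barycenter is the center, whereas $d(b^*,z_1)\leq\E[d(m(X_1,X_2),z_1)]=7/8$.
\end{remark}

\subsection{Examples: Finite dimensional spaces, cube complexes and matrix means}\label{sec:examples}

Lemma \ref{lem:compute}(i) and Theorem \ref{thm:upper} give a parametric rate under a purely topological assumption. No entropy bound is needed, nor even local compactness.

\begin{corollary}
If $M$ is convex and has topological dimension at most $D$, then $\En_2(M)\leq4\sqrt D$ and
$$\E[d(T_n,b^*)^2]\leq\frac{64\,D\,\sigma^2}n.$$
\end{corollary}

By Theorem \ref{thm:lower}, the factor $D$ is necessary in $\R^D$ with the $\ell^1$ norm, as soon as $n\geq D$.

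Next, let $M$ be a countable CAT(0) cube complex of finite dimension $D$ with the piecewise $\ell^r$ metric, $1<r<\infty$. It is a Busemann space \cite{HHP} whose cubes are isometrically embedded. By Lemma \ref{lem:compute}(ii), its infinitesimal type constants are those of the $\ell^r$ norm on $\R^D$. So, however the cubes are glued, estimating a mean in $M$ is as hard as in that normed space, up to a universal factor. For example, $\E[d(T_n,b^*)^2]\leq64(r-1)\sigma^2/n$ when $r\geq2$, whatever the dimension.

Finally, let $\mathcal S_k$ be the set of $k\times k$ symmetric positive definite matrices, $k\geq2$. For $1\leq r\leq\infty$, equip it with the metric $\|\log(A^{-1/2}BA^{-1/2})\|_{S_r}$, where $\|\cdot\|_{S_r}$ is the Schatten norm \cite{Bhatia}. The geometric mean $m(A,B)=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$ satisfies \eqref{eq:convex}. Indeed, by symmetry and invariance under congruences, this reduces to $d(B^{1/2},C^{1/2})\leq\frac12d(B,C)$, which follows from Araki's log-majorization \cite{Araki}. The corresponding map $B_n$ is the Ando--Li--Mathias mean.

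A Lipschitz map $G$ into this space is differentiable almost everywhere in the usual sense, and
$$N_\theta(v)=\big\|G(\theta)^{-1/2}\,(DG(\theta)v)\,G(\theta)^{-1/2}\big\|_{S_r}.$$
So the infinitesimal type constants are those of the Schatten norm on symmetric matrices. For $2\leq r<\infty$, the type $2$ constant is at most $\sqrt{r-1}$ \cite{BCL}. For $r=\infty$, which is Thompson's metric, comparison with $r=2+\log k$ gives the bound $e\sqrt{1+\log k}$. Corollary \ref{cor:tails} then yields a matrix Hoeffding inequality in the Loewner order.

\begin{corollary}
Let $X_1,\ldots,X_n$ be i.i.d. in $\mathcal S_k$, with $e^{-C}I\preceq X_1\preceq e^CI$ almost surely. Let $T_n$ be their Ando--Li--Mathias mean and $b^*$ its limit as $n\to\infty$. For all $\delta\in(0,1)$, with probability at least $1-\delta$,
$$e^{-t}b^*\preceq T_n\preceq e^tb^*,\qquad\text{where }\ t=\frac C{\sqrt n}\Big(8e\sqrt{1+\log k}+\sqrt{2\log(1/\delta)}\Big).$$
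\end{corollary}

Diagonal matrices with the operator norm contain $\R^j$ with the $\ell^1$ norm whenever $2^j\leq k$. Hence, for Thompson's metric and $p=2$, the risk in \eqref{eq:main} is exactly of order $\min(1,\sqrt{(\log k)/n})$.

\section{Empirical barycenters of non-identically distributed random variables}\label{sec:noniid}

The estimators $A_n$ and $B_n$ are not, in general, obtained by applying a barycenter map to the empirical measure $\mu_n=\frac1n\sum_i\delta_{X_i}$. We now study the empirical barycenter $\bd(\mu_n)$, and we allow the data to have different laws and different barycenters.

In this setting, one must first choose the target. It is asked in \cite[Section 4]{BS23} whether the barycenter of the individual barycenters is suitable. It is not, already for Fr\'echet barycenters on the tripod of Remark \ref{rem:frechet}. If half of the $X_i$'s equal $z_1$ and the others are uniform on $\{z_2,z_3\}$, then the empirical barycenter is always the center, while the barycenter of the barycenters is the middle of the first leg. As Sch\"otz \cite{Schotz} does in NPC spaces, we use the barycenter of the average law.

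\begin{theorem}\label{thm:plugin}
Let $M$ be convex, with infinitesimal type $p\in(1,2]$. Let $X_1,\ldots,X_n$ be independent random points with $p$ moments, let $\bar\mu$ be the average of their laws and let $\bar\sigma_p^p=\frac1n\sum_i\sigma_p(X_i)^p$. Then,
$$\|d(\bd(\mu_n),\bd(\bar\mu))\|_p\leq\Big(2+\min\Big(\log_2n,\frac3{2-p}\Big)\Big)\frac{8\,\tau_p(M)\,\bar\sigma_p}{n^{1-1/p}},$$
where the minimum is $\log_2n$ when $p=2$.
\end{theorem}

\begin{proof}
Set $\gamma=8\tau_p(M)\bar\sigma_p$ and $L=\lfloor\log_2n\rfloor$. Let $X'$ be a copy of $X=(X_1,\ldots,X_n)$ and let $I=(I_i)_{i\geq1}$, $I'=(I_i')_{i\geq1}$ be sequences of i.i.d. uniform indices in $\{1,\ldots,n\}$, with $X,X',I,I'$ independent. For $x\in M^n$, write $H_k(x,I)=A_{2^k}(x_{I_1},\ldots,x_{I_{2^k}})$, and let $\lambda_k$ be the law of $H_k(X,I)$. In particular, $\lambda_0=\bar\mu$.

As a function of $x_j$, $H_k(x,I)$ is $2^{-k}\ell_j$-Lipschitz, where $\ell_j$ is the number of occurrences of $j$ among $I_1,\ldots,I_{2^k}$. This number is binomial with parameters $2^k$ and $1/n$, so for $k\leq L$,
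\begin{equation}\label{eq:binomial}
\E[\ell_j^p]\leq\E[\ell_j^2]\leq2^{k+1}/n.
\end{equation}

We first compare $\bd(\lambda_{k+1})$ with $\bd(\lambda_k)$, for $k<L$. Let $U=H_k(X,I)$ and $U'=H_k(X,I')$, so that $m(U,U')$ has law $\lambda_{k+1}$. These two points are dependent, because they may use the same data. Let $S=\{I_1,\ldots,I_{2^k}\}$, and define $X''_j=X'_j$ if $j\in S$ and $X''_j=X_j$ otherwise. Given $I$, the vector $X''$ has the law of $X$ and is independent of $(X_j)_{j\in S}$. Hence $U''=H_k(X'',I')$ has law $\lambda_k$ and is independent of $U$, so $m(U,U'')$ has law $\Psi\lambda_k$.

Apply Corollary \ref{cor:ES} to the variables $(X_j)_{j\in S}$, conditionally on $I$, $I'$ and $(X_j)_{j\notin S}$. Since $S$ is independent of $I'$ and $P(j\in S)\leq2^k/n$, we get from \eqref{eq:binomial} that
$$\E[d(U',U'')^p]\leq(8\tau_p(M))^p\sum_{j=1}^n\frac{2^k}n\cdot\frac{2^{k+1}}n\cdot2^{-kp}\sigma_p(X_j)^p=2\gamma^pn^{1-p}\Big(\frac{2^k}n\Big)^{2-p}.$$
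By Proposition \ref{prop:dyadic} and \eqref{eq:convex}, it follows that
$$d(\bd(\lambda_{k+1}),\bd(\lambda_k))\leq W_1(\lambda_{k+1},\Psi\lambda_k)\leq\frac12\E[d(U',U'')]\leq\gamma\,n^{1/p-1}\Big(\frac{2^k}n\Big)^{2/p-1}.$$
The sum of $(2^k/n)^{2/p-1}$ over $k<L$ is at most $L$. If $p<2$, it is also at most $(2^{2/p-1}-1)^{-1}\leq3/(2-p)$. Therefore,
\begin{equation}\label{eq:bias}
d(\bd(\lambda_L),\bd(\bar\mu))\leq\min\Big(\log_2n,\frac3{2-p}\Big)\gamma\,n^{1/p-1}.
\end{equation}

It remains to compare $\bd(\mu_n)$ with $\bd(\lambda_L)$. Given $X$, the points $H_L(X,I)$ and $H_L(X',I)$ have laws $\Psi^L\mu_n$ and $\lambda_L$. By Proposition \ref{prop:dyadic},
$$d(\bd(\mu_n),\bd(\lambda_L))\leq\E\big[d(H_L(X,I),H_L(X',I))\,\big|\,X\big].$$
Apply Jensen's inequality, then Corollary \ref{cor:ES} conditionally on $I$. Using \eqref{eq:binomial} and $2^L>n/2$, we obtain
$$\E\big[d(\bd(\mu_n),\bd(\lambda_L))^p\big]\leq2\gamma^p\,2^{L(1-p)}\leq(2\gamma)^pn^{1-p}.$$
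Together with \eqref{eq:bias}, this proves the theorem.
\end{proof}

Since $\bd(\mu_n)$ is a $(1/n)$-Lipschitz function of the data, tail bounds follow as in Corollary \ref{cor:tails}. For $p<2$, the rate is optimal, and we obtain a characterization among all metric spaces that are complete and separable.

\begin{corollary}\label{cor:plugin}
Let $p\in(1,2)$ and let $M$ be any complete separable metric space. The following are equivalent.
\begin{enumerate}[(i)]
\item There are a contracting barycenter map $\beta$ and a constant $c$ such that $\|d(\beta(\mu_n),\beta(\mu))\|_p\leq c\,\sigma_p(\mu)\,n^{1/p-1}$, for all $n$ and all i.i.d. samples from a law $\mu$ with $p$ moments.
\item $M$ admits a map $m$ that makes it convex, and it has Enflo type $p$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (i), the map $m(x,y)=\beta(\frac12\delta_x+\frac12\delta_y)$ makes $M$ convex, and Corollary \ref{cor:equiv} gives Enflo type $p$. The converse follows from Theorems \ref{thm:enflo} and \ref{thm:plugin}.
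\end{proof}

For $p=2$, Theorem \ref{thm:plugin} is weaker than Theorem \ref{thm:upper} by a logarithmic factor, which we have not been able to remove.

\begin{openquestion}
Does Corollary \ref{cor:plugin} hold for $p=2$?
\end{openquestion}

\section{Beyond convex spaces}\label{sec:beyond}

Theorem \ref{thm:enflo} only requires a Lipschitz barycenter map. This condition is preserved by bi-Lipschitz changes of metric and by Lipschitz retractions, so it allows for positive curvature. It holds in every absolute Lipschitz retract, because $x\mapsto\delta_x$ embeds $M$ isometrically in $\mathcal P^1(M)$. In this generality we still control the fluctuations of empirical barycenters, but we claim no bound on their bias.

\begin{corollary}
Assume that $M$ has a $\Gamma$-Lipschitz barycenter map $\beta$. Let $X_1,\ldots,X_n$ be independent with $p$ moments, and let $\mu_n$ and $\bar\sigma_p$ be as in Section \ref{sec:noniid}. Then there is a deterministic point $z_n\in M$ such that
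$$\|d(\beta(\mu_n),z_n)\|_p\leq\frac{8\,\Gamma^{p+1}\tau_{p,n}(M)\,\bar\sigma_p}{n^{1-1/p}}.$$
If, moreover, $M$ has topological dimension at most $D$, then $\En_2(M)\leq4\Gamma^2\sqrt D$. In particular, every separable absolute Lipschitz retract of finite topological dimension has Enflo type $2$.
\end{corollary}

\begin{proof}
Apply Corollary \ref{cor:ES} to $H(x)=\beta(\frac1n\sum_i\delta_{x_i})$, with $c_j=\Gamma/n$, and use Fubini's theorem to fix a value $z_n$ of $H(X')$. The second claim follows from Theorem \ref{thm:enflo} and Lemma \ref{lem:compute}(i).
\end{proof}

Some global assumption is needed in Theorem \ref{thm:enflo}. Turn each Hamming cube into a metric graph with unit edges, and glue all these graphs at one vertex. The resulting space is complete, separable and geodesic. It is a countable union of segments, so $\tau_2(M)=1$ by Lemma \ref{lem:compute}(ii). Yet $\En_{p,n}(M)=n^{1-1/p}$ for all $p$ and $n$, which is the largest possible value.

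\end{document}
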